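\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\argmin}{argmin}

\title{Proximal-gradient dynamical systems with Hessian driven damping for convex objectives with a nonconvex smooth part:\\ a quartic Dini criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We consider in a real Hilbert space the dynamical system
\[
\left\{\begin{array}{l}
\dot x(t)+x(t)=\prox_{\gamma f}\big[x(t)-\gamma\nabla\Phi(x(t))-ax(t)-by(t)\big],\\
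\dot y(t)+ax(t)+by(t)=0,
\end{array}\right.
\]
where $f$ is convex, $\nabla\Phi$ is $L$-Lipschitz continuous, $a,b,\gamma>0$ and $\gamma L\le 1/2$. We ask whether the convex theory survives when the objective $f+\Phi$ is convex but $\Phi$ is not. For the forward-backward algorithm it does. For the dynamical system it does not, however small $\gamma$ is: even for a quadratic objective, a trajectory can be unbounded or can oscillate forever along a segment of minimizers. We prove that boundedness and the rate $O(1/t)$ hold for all problems in which $\nabla^2\Phi$ has modulus of continuity $\omega$ if and only if $\int_0^1\omega(r)^4\,dr/r<+\infty$. The same condition characterizes convergence of the trajectories, under a compactness or weak continuity assumption. If $\nabla\Phi$ is only Lipschitz continuous, the best rate in $\R^n$ which is independent of $n$ is $t^{-1+\Theta((\gamma L)^4)}$.

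\section{Introduction}

We first recall where the system comes from and what is known about it.

Alvarez, Attouch, Bolte and Redont \cite{AABR} rewrote the inertial equation with Hessian driven damping as a first order system which does not contain the Hessian. By combining it with the gradient-projection dynamics of Antipin \cite{Ant} and Bolte \cite{Bol}, they obtained a method for constrained convex minimization. Bo\c t and Csetnek \cite{BC} replaced the projection by a proximal operator and arrived at
\begin{equation}\label{dyn}
\left\{\begin{array}{l}
\dot x(t)+x(t)=\prox_{\gamma f}\big[x(t)-\gamma\nabla\Phi(x(t))-ax(t)-by(t)\big],\\
\dot y(t)+ax(t)+by(t)=0,\\
x(0)=x_0,\quad y(0)=y_0.
\end{array}\right.
\end{equation}
Its purpose is to minimize $F:=f+\Phi$, where $f$ is proper, convex and lower semicontinuous and $\nabla\Phi$ is $L$-Lipschitz continuous. If $f=0$ and $\Phi\in C^2$, elimination of $y$ gives
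\[
\ddot x+(a+b)\dot x+\gamma\nabla^2\Phi(x)\dot x+b\gamma\nabla\Phi(x)=0.
\]
The limit case $a=0$, $y_0=0$ is the proximal-gradient flow of Abbas and Attouch \cite{AA}.

The convergence results for these systems are of two kinds. In \cite{AA,AABR,Ant,Bol} \emph{both summands} are convex, and the theory parallels Bruck's weak convergence theorem for steepest descent in Hilbert spaces \cite{Bru}. In \cite{BC,BC2} the function $\Phi$ may be nonconvex, the space is $\R^n$, and the Kurdyka-\L{}ojasiewicz property is imposed on a regularization of the \emph{objective}. Likewise, exponential decay of the values along the proximal-gradient flow is proved in \cite{GDB} under a Polyak-\L{}ojasiewicz condition. This leaves the following question.

\begin{center}
\emph{Is convexity of the objective $f+\Phi$ enough for the conclusions of the convex theory?}
\end{center}

There is good reason to expect a positive answer. For $\gamma L<1$, the forward-backward algorithm $x_{k+1}=\prox_{\gamma f}(x_k-\gamma\nabla\Phi(x_k))$ is the proximal point method for $F$ with respect to the Bregman distance $B$ of $\frac12\|\cdot\|^2-\gamma\Phi$ (see \cite{OLP} for a general form of this observation). If $F$ is convex, the three-point identity of Chen and Teboulle \cite{CT} gives, for each minimizer $p$,
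\[
\gamma\big(F(x_{k+1})-\min F\big)\le B(p,x_k)-B(p,x_{k+1}).
\]
Hence the iterates are bounded and $F(x_k)-\min F=O(1/k)$. They converge weakly if $\nabla\Phi$ is weakly sequentially continuous, which is the usual hypothesis for Bregman methods. The continuous model of the DC algorithm studied by Niu \cite{Niu} retains this geometry, because there the relaxation is performed in the dual variable.

We show that the answer for \eqref{dyn} is negative, and we determine the regularity of $\Phi$ which makes it positive. Let $\omega$ be a modulus of continuity of $\nabla^2\Phi$ and put
\begin{equation}\label{Omega}
\Omega(t):=\int_{1/t}^1\frac{(\gamma\,\omega(r))^4}{r}\,dr\qquad(t\ge1).
\end{equation}
Theorem \ref{upper} states that
\[
\|x(t)\|^2+t\big(F(x(t)+\dot x(t))-\min F\big)=O\big(e^{C\Omega(t)}\big).
\]
Theorem \ref{lower} states that, whenever $\Omega$ is unbounded, each of the two terms on the left can exceed $e^{c\Omega(t)}$ at arbitrarily large times, and that a relatively compact trajectory can fail to converge. Here $c,C>0$ depend only on $a$ and $b$. Thus H\"older continuity of the Hessian is sufficient, while for $\omega(r)=|\ln r|^{-s}$ the convex theory holds exactly when $s>1/4$. In the finite dimensional setting of \cite{BC}, we find that the dimension-free worst-case rate of \eqref{dyn} is polynomially worse than that of the algorithm (Corollary \ref{rates}). In contrast to Baillon's example \cite{Bai}, which concerns strong convergence, our examples have a quadratic objective and lose weak convergence or boundedness.

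The analysis has three ingredients. First, a Bregman distance decreases along the trajectories up to the defect $\nabla\Phi(x(t)+\dot x(t))-\nabla\Phi(x(t+1))$, whose analogue for the algorithm is zero. Second, this defect is on average of order $\omega^2$ times the speed, and an explicit perturbation of $\Phi$ turns it into a sideways drift of that order. Third, we let the drift accumulate over many time scales. Here we use the known fact that, for a quadratic function with $n$ geometrically spaced eigenvalues, a gradient curve can be longer than its diameter by a factor of order $\sqrt n$ (see \cite{GBR}). The drift becomes visible when $\omega^2\sqrt n$ is of order one, which accounts for the exponent $4$.

\section{Preliminaries}

Let $\Hi$ be a real Hilbert space. We refer to \cite{BaC} for the following facts. If $f:\Hi\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, then $\prox_f$ is nonexpansive, and $z=\prox_f(u)$ is equivalent to $u-z\in\partial f(z)$. If $h$ is $\mu$-strongly convex with Lipschitz continuous gradient, then its conjugate $h^*$ is differentiable and $\nabla h^*=(\nabla h)^{-1}$ is $\mu^{-1}$-Lipschitz continuous. We also use that $\partial(f+\Phi)=\partial f+\nabla\Phi$ when $\Phi$ is differentiable and $f+\Phi$ is convex, as one sees by comparing directional derivatives.

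Locally Lipschitz continuous curves in $\Hi$ are differentiable almost everywhere. Relations between their derivatives are always meant in this sense. We need an elementary case of the chain rule of Br\'ezis \cite{Bre}.

\begin{lemma}\label{chain}
Let $f$ be proper and convex, and let $z,\xi$ be locally Lipschitz continuous curves with $\xi(t)\in\partial f(z(t))$ for all $t$. Then $f\circ z$ is locally Lipschitz continuous, $\frac{d}{dt}f(z)=\ip{\xi}{\dot z}$ and $\ip{\dot\xi}{\dot z}\ge0$.
\end{lemma}

\begin{proof}
All assertions follow from $\ip{\xi(s)}{z(t)-z(s)}\le f(z(t))-f(z(s))\le\ip{\xi(t)}{z(t)-z(s)}$.
\end{proof}

The next definition measures the oscillation of the Hessian without requiring its existence.

\begin{definition}
Let $L>0$. A \emph{modulus} is a nondecreasing concave function $\omega:(0,+\infty)\to(0,L]$. A function $\Phi$ with $L$-Lipschitz continuous gradient \emph{admits} $\omega$ if, for every closed ball of radius $r>0$, there is a self-adjoint operator $S$ with $\|S\|\le L$ such that $\nabla\Phi-S$ is $\omega(r)$-Lipschitz continuous on this ball.
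\end{definition}

Every such $\Phi$ admits $\omega\equiv L$, with $S=0$. If $\Phi\in C^2$ and
\begin{equation}\label{hess}
\|\nabla^2\Phi(u)-\nabla^2\Phi(u')\|\le\omega(\|u-u'\|)\qquad\forall u\ne u',
\end{equation}
then $\Phi$ admits $\omega$, with $S$ the Hessian at the center of the ball. By concavity, $\omega(r)/r$ is nonincreasing.

\section{Asymptotic analysis}

We fix $a,b,\gamma,L>0$ with
\[
\gamma L\le 1/2.
\]
This covers all parameters allowed in \cite{BC}, where the first condition on the parameters implies $2(\gamma L)^2+\gamma L<1$. We call $(f,\Phi)$ \emph{admissible} if $f$ is proper, convex and lower semicontinuous, $\nabla\Phi$ is $L$-Lipschitz continuous, and $F=f+\Phi$ is convex and has a minimizer. The vector field in \eqref{dyn} is Lipschitz continuous, so there is a unique global $C^1$ solution. We write $z:=x+\dot x$.

Multiplying $f,\Phi,L$ and $\omega$ by $\gamma$, we may assume $\gamma=1$, and we do so in all lemmas and proofs. The letters $c,C$ denote positive constants which depend only on $a,b$ and may change from line to line.

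\subsection{Upper bounds and convergence of the trajectories}\label{s-up}

In this subsection $(f,\Phi)$ is admissible, $\Phi$ admits $\omega$, $(x,y)$ solves \eqref{dyn} and $p\in\argmin F$. Put
\[
v:=\dot x,\quad w:=ax+by,\quad m:=(\|v\|^2+\|w\|^2)^{1/2},\quad D:=\|x_0-p\|+\|ax_0+by_0\|.
\]
Then
\begin{equation}\label{basic}
\dot w=av-bw,\qquad \xi:=-v-w-\nabla\Phi(x)\in\partial f(z),\qquad \zeta:=\xi+\nabla\Phi(z)\in\partial F(z).
\end{equation}
Nonexpansiveness of $\prox_f$ gives $\|\dot z\|\le(1+L)\|v\|+\|\dot w\|$. Together with Gronwall's lemma, this yields
\begin{equation}\label{rough}
\|\zeta\|+\|\dot z\|+\|\dot v\|+\|\dot w\|\le Cm,\qquad m(s)\le Cm(t)\ \text{ for }|s-t|\le1.
\end{equation}
Since $p=\prox_f(p-\nabla\Phi(p))$, we also have $\|z(0)-p\|+m(0)\le CD$. If $m$ has a zero, then $x$ is constant and minimizes $F$. We leave this trivial case aside.

We start with a Lyapunov function, which is a modification of the forward-backward envelope of \cite{PB}:
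\[
E:=f(z)+\Phi(x)+\ip{\nabla\Phi(x)}{v}-\min F+\|v\|^2+\ip{w}{v}+\frac1{2a}\big(\|w\|^2+\|\dot w\|^2\big).
\]

\begin{lemma}\label{energy}
The following statements hold:
\begin{enumerate}
\item[(a)] $cm^2\le E-(F(z)-\min F)\le Cm^2$;
\item[(b)] $\dot E\le-cm^2$;
\item[(c)] $E(0)\le CD^2$, and $\sup_{[t,+\infty)}m^2+\int_t^{+\infty}m^2\le CE(t)$ for all $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $av=\dot w+bw$, the difference in (a) equals
\[
\|v\|^2-\big[\Phi(z)-\Phi(x)-\ip{\nabla\Phi(x)}{v}\big]+\frac ba\|w\|^2+\frac1{2a}\|w+\dot w\|^2,
\]
and the bracket has absolute value at most $\frac L2\|v\|^2$. This proves (a).

Let $g:=\frac{d}{dt}\nabla\Phi(x)$, so that $\|g\|\le L\|v\|$ and $\dot\xi=-\dot v-\dot w-g$. By Lemma \ref{chain} and \eqref{basic},
\begin{align*}
\dot E&=-\|v\|^2+\ip{v}{\dot v}+\ip{g}{v}+\ip{\dot w}{v+\dot v}-\frac ba\big(\|w\|^2+\|\dot w\|^2\big)\\
&=-\ip{\dot\xi}{\dot z}-\|v\|^2-\|\dot v\|^2-\ip{g}{\dot v}-\frac ba\big(\|w\|^2+\|\dot w\|^2\big)\le-cm^2.
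\end{align*}
Statement (c) follows from (a), (b) and $F(z)-\min F\le\ip{\zeta}{z-p}$.
\end{proof}

Next we imitate the Bregman argument for the algorithm. The function $h:=\frac{a+b}{2b}\|\cdot\|^2-\Phi$ is $\frac12$-strongly convex. Define
\begin{gather*}
q(t):=\frac{a+b}{b}x(t)-\frac1b w(t)-\int_t^{t+1}\nabla\Phi(x(s))\,ds,\qquad V_p:=h(p)+h^*(q)-\ip{q}{p},\\
\Delta(t):=\nabla\Phi(z(t))-\nabla\Phi(x(t+1)).
\end{gather*}

\begin{lemma}\label{bregman}
One has $\|q-\nabla h(z)\|+\|\Delta\|\le Cm$. There is $C_1>0$, depending only on $a,b$, such that
\[
Z(t):=1+V_p(t)+C_1E(t)+\frac12\int_0^tE
\]
satisfies $Z\ge1$, $Z(0)\le C(1+D^2)$ and
\begin{equation}\label{Z}
\|x-p\|^2+\|z-p\|^2+tE\le CZ,\qquad \dot Z\le-\tfrac12E+\ip{\Delta}{z-p}.
\end{equation}
\end{lemma}

\begin{proof}
The first estimate follows from \eqref{rough}. Hence $\hat z:=\nabla h^*(q)$ satisfies $\|\hat z-z\|\le Cm$. As $V_p$ is the Bregman distance of $h$ between $p$ and $\hat z$, we have $c\|\hat z-p\|^2\le V_p\le C\|\hat z-p\|^2$. With Lemma \ref{energy}, this proves all assertions except the last one. By \eqref{basic}, $\dot q=-\zeta+\Delta$, so that
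\[
\dot V_p=\ip{-\zeta+\Delta}{\hat z-p}\le-\ip{\zeta}{z-p}+\ip{\Delta}{z-p}+Cm^2\le-E+\ip{\Delta}{z-p}+Cm^2.
\]
For large $C_1$, the last term is absorbed by $C_1\dot E$.
\end{proof}

The pointwise bound on $\Delta$ does not involve $\omega$. We shall gain two factors of $\omega$ on average. One of them comes from the next lemma, which uses the convexity of $F$ a second time.

\begin{lemma}\label{accel}
Let $S$ be self-adjoint with $\|S\|\le L$, and let $\nabla\Phi-S$ be $\delta$-Lipschitz continuous, with $\delta\le L$, on a ball containing $x([s,t])$ and $z([s,t])$. Then
\[
\int_s^t\|\dot v\|^2\le C\Big(m(s)^2+m(t)^2+\delta^2\int_s^tm^2\Big).
\]
\end{lemma}

\begin{proof}
Put $\varrho:=(\nabla\Phi-S)(z)-(\nabla\Phi-S)(x)$. On $[s,t]$ we have $\|\varrho\|+\|\dot\varrho\|\le C\delta m$ and $\zeta=-(v-Sv)-w+\varrho$. The function
\[
H:=\frac12\ip{v-Sv}{v}+\frac1{2a}\big(b\|w\|^2+\|\dot w\|^2\big)-\ip{\varrho}{v}
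\]
satisfies $|H|\le Cm^2$. Using $av=\dot w+bw$ and $\dot z=v+\dot v$, we get
\[
\dot H+\ip{\dot v-S\dot v}{\dot v}+\frac{1+b}{a}\|\dot w\|^2=-\ip{\dot\zeta}{\dot z}+\ip{\dot\varrho-\varrho}{\dot v}.
\]
Lemma \ref{chain}, applied to $F$, gives $\ip{\dot\zeta}{\dot z}\ge0$. Since $\|S\|\le\frac12$, Young's inequality yields $\dot H+\frac14\|\dot v\|^2\le C\delta^2m^2$. It remains to integrate.
\end{proof}

\begin{lemma}\label{defect}
Let $0<r\le1\le R$ and $0\le s\le t$. Suppose that $E(s)\le r^4$ and $\|z-p\|\le R$ on $[s,t]$. Then, with $\sigma:=r^2\sqrt{t-s}$,
\[
\Big|\int_s^t\ip{\Delta}{z-p}\Big|\le CR\big[(\omega(r)^2+r)\sigma+r\big].
\]
\end{lemma}

\begin{proof}
By Lemma \ref{energy}(c), $m\le Cr^2$ on $[s,+\infty)$ and $\int_s^{+\infty}m^2\le Cr^4$. Averaging over $s'\in(s,s+r^{-2})$, we find $s'$ with $\sum_{i\ge0}m(s'+ir^{-2})^2\le Cr^6$. At most $1+r^2(t-s)$ of the points $s'+ir^{-2}$ lie in $(s,t)$, and they divide $[s,t]$ into intervals of length at most $r^{-2}$. Let $\Sigma$ be the sum of the values of $m$ at all division points, including $s$ and $t$. By the Cauchy-Schwarz inequality,
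\begin{equation}\label{Sigma}
\Sigma\le Cr^2(1+\sigma).
\end{equation}

Let $I=[\alpha,\beta]$ be one of the intervals. On $[\alpha,\beta+1]$ the curve $x$ has length at most $(2r^{-2})^{1/2}(Cr^4)^{1/2}$. Hence $x$ and $z$ stay there in a ball of radius $Cr$. Choose $S$ for this ball, with $\delta:=\omega(Cr)\le C\omega(r)$. By Taylor's formula,
\[
z(\tau)-x(\tau+1)=-\dot U(\tau),\qquad U(\tau):=\int_0^1(1-\lambda)\,v(\tau+\lambda)\,d\lambda.
\]
Thus $\|\Delta+S\dot U\|\le\delta\|\dot U\|$ on $I$. From \eqref{rough} and Lemma \ref{accel} we obtain $\|U\|\le Cm$ and
\[
\int_I\|\dot U\|^2\le\int_\alpha^{\beta+1}\|\dot v\|^2\le C\Big(m(\alpha)^2+m(\beta)^2+\delta^2\int_Im^2\Big).
\]
We integrate $\ip{S\dot U}{z-p}$ by parts and estimate the remainder by the Cauchy-Schwarz inequality. This gives
\[
\Big|\int_I\ip{\Delta}{z-p}\Big|\le\frac{CR}{r}\big(m(\alpha)+m(\beta)\big)+C\int_Im^2+CR\delta^2|I|^{1/2}\Big(\int_Im^2\Big)^{1/2}.
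\]
The sum over all $I$ is at most $CR\Sigma/r+Cr^4+CR\,\omega(r)^2\sigma$, and \eqref{Sigma} completes the proof.
\end{proof}

We can now prove the first main result. Recall that $\Omega$ is defined in \eqref{Omega}.

\begin{theorem}\label{upper}
Let $(f,\Phi)$ be admissible, let $\Phi$ admit $\omega$, let $(x,y)$ solve \eqref{dyn} and let $p\in\argmin F$. There is $\Gamma>0$, depending only on $a,b$ and $D$, such that
\begin{equation}\label{main}
\|x(t)-p\|^2+\gamma t\big(F(z(t))-\min F\big)\le\Gamma e^{C\Omega(t)}\qquad\forall t\ge1.
\end{equation}
Suppose in addition that
\begin{equation}\label{dini}
\int_0^1\frac{\omega(r)^4}{r}\,dr<+\infty.
\end{equation}
Then the following statements hold:
\begin{enumerate}
\item[(a)] $(x,y)$ is bounded and $F(z(t))-\min F=o(1/t)$;
\item[(b)] if $\nabla\Phi$ is weakly sequentially continuous, then $(x(t),y(t))$ converges weakly to $(\bar x,-\frac ab\bar x)$ for some $\bar x\in\argmin F$;
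\item[(c)] if the bounded subsets of the sublevel sets of $F$ are relatively compact, then $(x(t),y(t))$ converges strongly to such a point.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{Z}, Young's inequality and Lemma \ref{energy}(b),
\[
\dot Z\le-\tfrac12E+Cm\sqrt Z\le CZm^2/E\le-C_2Z\dot E/E,
\]
where $C_2$ depends only on $a,b$. Hence $ZE^{C_2}$ is nonincreasing. Since $tE\le CZ$, it follows that $E(t)\to0$. The times
\[
s_k:=\min\{t\ge0:E(t)\le16^{-k}\}\qquad(k\ge0)
\]
are therefore finite, and they tend to $+\infty$ because $E>0$. On $[0,s_0]$ the function $Z$ is bounded by $Z(0)\max\{1,E(0)\}^{C_2}$, hence in terms of $a,b,D$.

If $s_k<s_{k+1}$, then on $[s_k,s_{k+1}]$ we have $16^{-k-1}\le E\le16^{-k}$, and consequently $Z\le CZ(s_k)$. For $s_k\le s\le t\le s_{k+1}$, we apply Lemma \ref{defect} with $r=2^{-k}$ and $R=C\sqrt{Z(s_k)}$. Together with \eqref{Z} and $Z\ge1$, it gives
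\begin{equation}\label{step}
Z(t)-Z(s)\le-\frac{\sigma^2}{32}+C\sqrt{Z(s_k)}\,\big[(\omega(r)^2+r)\sigma+r\big]\le\mu_kZ(s_k),
\end{equation}
where $\mu_k:=C(\omega(2^{-k})^4+2^{-k})$. Since $\sum_{i\le k}\mu_i\le C+C\Omega(2^k)$, iteration yields
\[
Z\le CZ(s_0)e^{C\Omega(2^k)}\quad\text{on }[s_k,s_{k+1}].
\]

Let $t\ge1$. If $E(t)\ge t^{-4}$, then either $t\le s_0$, or $t\in[s_k,s_{k+1}]$ with $2^k\le t$. In both cases \eqref{main} follows from \eqref{Z}. If $E(t)<t^{-4}$, the bound on the values is obvious. In this case let $t'\ge1$ be minimal such that $E(s)<s^{-4}$ on $(t',t]$. There $m(s)\le Cs^{-2}$, so $\|x(t)-x(t')\|\le C$. Moreover, either $E(t')=(t')^{-4}$ and the first case applies at $t'$, or $t'=1$ and $\|x(t')-p\|\le CD$. This proves \eqref{main}.

Now assume \eqref{dini}. Then $\sum\mu_k<+\infty$ and $Z$ is bounded. The nonincreasing function $E$ is thus integrable, so $E(t)=o(1/t)$. Since $v,w\to0$, statement (a) follows.

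By \eqref{step}, $Z(t)\le Z(s)+(\sup Z)\sum_{i\ge k}\mu_i$ whenever $s_k\le s\le t$. Hence $Z$ has a limit, and so has $V_p$. This holds for every minimizer. Considering $V_p-V_{p'}$ and using $q-\nabla h(z)\to0$, we see that
\[
\lim_{t\to+\infty}\ip{\nabla h(z(t))}{p-p'}\ \text{ exists for all }p,p'\in\argmin F.
\]
Let $p,p'$ be weak sequential cluster points of $z$. They minimize $F$, because $F$ is weakly lower semicontinuous. In case (c) they are strong cluster points, since the range of $z$ is relatively compact. In both cases (b) and (c) we can therefore pass to the limit along the two sequences, and we obtain $\ip{\nabla h(p)-\nabla h(p')}{p-p'}=0$. Thus $p=p'$. As $v,w\to0$, statements (b) and (c) follow.
\end{proof}

\subsection{Divergent trajectories}

We look for counterexamples of the form
\begin{equation}\label{ansatz}
F(u)=\tfrac12\ip{Au}{u},\qquad f=\tfrac L4\|\cdot\|^2-\Psi,\qquad\Phi=F-f,
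\end{equation}
where $A$ is diagonal and positive semidefinite, $\|A\|\le L/4$ and $\|\nabla^2\Psi\|\le L/4$. Then $(f,\Phi)$ is admissible, $f$ is strongly convex and $\Phi$ is concave. With $\kappa:=1+L/2\in[1,5/4]$ and $w=ax+by$, system \eqref{dyn} is equivalent to the linear system
\begin{equation}\label{lin}
\kappa\dot x+w+Ax=g,\qquad\dot w=a\dot x-bw,
\end{equation}
driven by the force
\begin{equation}\label{force}
g=\nabla\Psi(x+\dot x)-\nabla\Psi(x).
\end{equation}

We first solve \eqref{lin}. For $0\le\nu\le b/2$, put
\[
\alpha_\nu:=\nu\Big(\kappa+\frac a{b-\nu}\Big),\quad \nu':=b+\frac{ab}{\kappa(b-\nu)},\quad P_\nu:=\frac{b-\nu}{\kappa(\nu'-\nu)},\quad Q_\nu:=\frac{\nu'-b}{\kappa(\nu'-\nu)}.
\]
In a coordinate $j$ in which $A$ has the eigenvalue $\alpha_\nu$, the transfer function from $g_j$ to $x_j$ is
\[
\frac{s+b}{(\kappa s+\alpha_\nu)(s+b)+as}=\frac{P_\nu}{s+\nu}+\frac{Q_\nu}{s+\nu'}.
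\]
We always choose $w_j(0)=-a\nu x_j(0)/(b-\nu)$. Then $x_j=X_j+Y_j$, with a slow and a fast part given by
\begin{equation}\label{modes}
\dot X_j=-\nu X_j+P_\nu g_j,\qquad\dot Y_j=-\nu'Y_j+Q_\nu g_j,\qquad Y_j(0)=0.
\end{equation}
Note that $b\le\nu'\le C$ and $|P_\nu-P_0|\le C\nu$. The kernels $K_\nu(t):=P_\nu e^{-\nu t}+Q_\nu e^{-\nu't}$ satisfy
\begin{equation}\label{kernel}
K_0\ge P_0\ge c,\qquad\|K_\nu-K_0\|_{C^1([0,5])}\le C\nu.
\end{equation}

Fix a smooth function $\phi\ge0$ with support in $[2,3]$ and integral $1$. Fix also a smooth function $\psi$ on $\R^2$, with support in $[2,4]\times[-2,2]$, such that
\[
\psi(s_1,s_2)=\phi(s_1-1)s_2-\tfrac12\phi(s_1)s_2^2\qquad\text{for }|s_2|\le1.
\]
The next lemma shows that an almost uniform motion through $\eps\psi$ receives a transversal impulse of order $\eps^2$.

\begin{lemma}\label{kick}
There is $\eta>0$, depending only on $a,b$, with the following property. Let $0<\eps\le\eta$, and let $\rho,r\in C^1([0,5];\R^2)$ satisfy $r(0)=0$, $\|\dot r\|\le\eta\eps$ and
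\begin{equation}\label{volterra}
\rho(t)=(t,0)+r(t)+\int_0^tK_0(t-s)G(s)\,ds,\qquad G:=\eps\big[\nabla\psi(\rho+\dot\rho)-\nabla\psi(\rho)\big].
\end{equation}
Then $\rho_1(5)>4$ and $\int_0^5G_2\ge c\eps^2$.
\end{lemma}

\begin{proof}
Convolution with $K_0$ is bounded from $C([0,5])$ to $C^1([0,5])$. Since $\|G\|\le C\eps$, we have $\rho=(t,0)+O(\eps)$ in $C^1$. For small $\eta$ this gives $\rho_1(5)>4$, and also $G=\eps\,(0,\phi(t)-\phi(t-1))+O(\eps^2)$. Inserting the latter into \eqref{volterra}, we obtain, in $C^1$,
\[
\rho=(t,\eps\Upsilon)+O(\eta\eps),\qquad\Upsilon(t):=\int_0^tK_0(t-s)\big(\phi(s)-\phi(s-1)\big)\,ds.
\]
As $\partial_2\psi=\phi(s_1-1)-\phi(s_1)s_2$ for $|s_2|\le1$, it follows that
\[
G_2=\eps\big(\phi(t)-\phi(t-1)\big)-\eps^2\phi(t+1)(\Upsilon+\dot\Upsilon)+\eps^2\phi(t)\Upsilon+O(\eta\eps^2).
\]
The first term has integral zero. The second vanishes identically, because $\Upsilon=0$ on $[0,2]$. On $[2,3]$ we have $\Upsilon(t)\ge P_0\int_2^t\phi$, so the third term has integral at least $P_0\eps^2/2$. It suffices to choose $\eta$ small.
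\end{proof}

\begin{theorem}\label{lower}
Let $\omega$ be a modulus for which \eqref{dini} fails. Each of the following occurs for some admissible pair on $\ell^2$ and some solution of \eqref{dyn}:
\begin{enumerate}
\item[(a)] there are $\tau_k\to+\infty$ with
\[
\|x(\tau_k)\|\ge e^{c\Omega(\tau_k)}\qquad\text{and}\qquad F(z(\tau_k))-\min F\ge\tau_k^{-1}e^{c\Omega(\tau_k)};
\]
\item[(b)] the range of $x$ is relatively compact, and the cluster points of $x$ form a nondegenerate segment of minimizers.
\end{enumerate}
In both examples $F$ is a quadratic form, $f$ is strongly convex, $\Phi$ is concave, of class $C^2$ and satisfies \eqref{hess}, and $\nabla\Phi$ is weakly sequentially continuous.
\end{theorem}

\begin{proof}
We divide the coordinates into blocks and use the decay of each block to push the next one away from zero. We first do this with a force that is switched on and off in time. Afterwards we show that this force has the form \eqref{force}.

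We choose, in this order, a small $\theta\in(0,1/4]$, a large $T\ge10$ and a large $N\ge1$, all depending only on $a,b$. Last we choose a large integer $j_0$, which may also depend on $L$. In Steps 1--5 the constants $c,C$ do not depend on these four parameters.

\medskip
\emph{Step 1: the blocks.} Put $R_k:=2^k$ in case (a) and $R_k:=1/k$ in case (b). Choose signs $\sigma_k\in\{-1,1\}$ such that the partial sums of $\sum_k\sigma_k/(k+1)$ are bounded and do not converge. In case (b) we may assume $\omega(0+)=0$; otherwise we replace $\omega$ by a smaller modulus which equals $|\ln r|^{-1/4}$ near $0$.

The sequence $\eps_j:=\theta\omega(4^{-j})$ is nonincreasing, and $\sum\eps_j^4=+\infty$. The series still diverges when restricted to those $j\ge j_0$ for which $\eps_j\ge1/j$. Divide these indices into consecutive groups, on each of which $\sum\eps_j^4\in[N,N+1]$. Let $B_k$ be the group number $2k-1$, and put $n_k:=\min B_k$ and $J:=\bigcup_{k\ge1}B_k$. Note that $j\ge2k$ for $j\in B_k$.

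We work in $\ell^2(J\cup\{\infty\})$, with basis $(e_j)$. Set $\nu_j:=2^{-j}$, $\nu_\infty:=0$ and $Ae_j:=\alpha_{\nu_j}e_j$. For large $j_0$ we have $\nu_j\le b/2$ and $\|A\|\le L/4$. If $j\in B_k$ and $i\in B_{k+1}$, a whole group lies between $j$ and $i$. Hence $(i-j)\eps_j^4\ge N$, and so
\begin{equation}\label{gap}
\nu_i\le\eps_j^4\nu_j/N.
\end{equation}
Let $u_k$ be the unit vector in the direction of $e_{n_k}+\sum_{j\in B_k\setminus\{n_k\}}\eps_j^2e_j$. For $j\in B_k$ define the amplitude $d_j:=R_k\ip{u_k}{e_j}$ and the speed $\ell_j:=\nu_jd_j$. For large $j_0$,
\begin{equation}\label{sizes}
\frac{1}{j^3\sqrt{3N}}\le\frac{R_k\eps_j^2}{\sqrt{3N}}\le d_j\le R_k\le2^{j/2},\qquad\eps_j\ell_j\ge3^{-j}.
\end{equation}
For $j\in J$ we call the time interval $[2^j,\frac32 2^j]$ \emph{stage $j$}. Put $t_1:=0$, and let $t_{k+1}$ be the end of stage $\max B_k$. By \eqref{gap},
\begin{equation}\label{tk}
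\nu_jt_k\le\theta\qquad(j\in B_k).
\end{equation}

\medskip
\emph{Step 2: the switched force.} We solve \eqref{lin} with $x(0)=R_1u_1$. On $[t_k,t_{k+1}]$ we use the notation
\[
\hat u:=\frac{u_{k+1}+\sigma_ke_\infty}{\sqrt2},\qquad I(t):=\int_{t_k}^t\ip{g}{\hat u},\qquad I^*:=\frac{\sqrt2R_{k+1}}{P_0}.
\]
For $j\in B_k$, consider the times $\tau\in\{2^j,2^j+T,2^j+2T,\dots\}$ for which $[\tau,\tau+T]$ lies in stage $j$. There are at least $2^j/(4T)$ of them. If $I(\tau)<I^*$, we perform a \emph{kick} on $[\tau,\tau+5]$. This means that we set
\begin{gather*}
\ell:=\nu_jX_j(\tau),\qquad\pi_\tau(\xi):=\frac1\ell\big(\ip{x(\tau)-\xi}{e_j},\ \ip{\xi-x(\tau)}{\hat u}\big),\qquad\Theta_\tau:=\eps_j\ell^2\,\psi\circ\pi_\tau,\\
g:=\nabla\Theta_\tau(x+\dot x)-\nabla\Theta_\tau(x)\quad\text{on }[\tau,\tau+5].
\end{gather*}
Outside the kicks we set $g:=0$. Step 3 shows that $\ell>0$. Since $\|\nabla^2\Theta_\tau\|\le C\theta\le\frac12$, equation \eqref{lin} determines $\dot x$ as a Lipschitz continuous function of $(x,w)$, so the solution is well defined. During the kick, $g$ lies in the span of the orthonormal vectors $e_j,\hat u$, and $\|g\|\le C\eps_j\ell$.

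\medskip
\emph{Step 3: estimates.} We prove by induction on $k$ that
\begin{equation}\label{ind}
|X_j|\le2d_j\ \text{ on }[0,t_k],\qquad X_j(t_k)\ge d_j/2\qquad(j\in B_k).
\end{equation}
This is clear for $k=1$. Assume it for the blocks $B_1,\dots,B_k$, and let $j\in B_k$. After time $t_k$, the coordinate $j$ is forced only by the kicks of stage $j$. During such a kick, $|g_j|\le C\theta\nu_jX_j(\tau)$ and $X_j$ changes by a factor $1+O(\nu_j)$. Hence \eqref{modes} gives
\begin{equation}\label{decay}
-2\nu_jX_j\le\dot X_j\le-\tfrac12\nu_jX_j\ \text{ on }[t_k,+\infty),\qquad cd_j\le X_j\le2d_j\ \text{ on }[t_k,2^{j+1}].
\end{equation}
In stage $j$ we therefore have
\begin{equation}\label{gsize}
c\ell_j\le\ell\le2\ell_j,\qquad\|g\|\le C\eps_j\ell_j\le C2^{-j/2}\le1.
\end{equation}

We claim that each kick of stage $j$ increases $I$ by at least $c\eps_j^2\ell_j$. We prove this by a second induction, over the kicks in $[t_k,t_{k+1}]$. As long as the completed kicks have this property, \eqref{gsize} and the rule for kicking give $|I|\le(1+C2^{-n_k})I^*$. For $i\in B_{k+1}$ we have $g_i=d_i\dot I/(P_0I^*)$. Integrating by parts in \eqref{modes} and using \eqref{tk}, we get
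\begin{equation}\label{pump}
X_i(t)=\frac{P_{\nu_i}d_i}{P_0I^*}\Big(I(t)-\nu_i\int_{t_k}^te^{-\nu_i(t-s)}I(s)\,ds\Big)=d_i\Big(\frac{I(t)}{I^*}+O(\theta+2^{-j_0})\Big).
\end{equation}
In particular, $|X_i|\le2d_i$.

Suppose that the next kick starts at $\tau$, in stage $j$. By \eqref{gap} and \eqref{sizes},
\[
\Big(\sum_{i\in B_{k+1}}\nu_i^2X_i(\tau)^2\Big)^{1/2}\le\frac{2R_{k+1}\eps_j^4\nu_j}{N}\le C\eps_j^2\ell_j.
\]
The earlier kicks of this stage ended by the time $\tau-T+5$, and those of earlier stages by the time $\tau-2^{j-2}$. Hence \eqref{modes}, \eqref{gsize} and \eqref{sizes} give, for large $j_0$,
\[
\|Y(\tau)\|\le Ce^{-bT}\eps_j\ell_j+Ce^{-b2^{j-2}}\le Ce^{-bT}\eps_j\ell_j.
\]
Put $\rho(t):=\pi_\tau(x(\tau+t))$ and define $G$ as in \eqref{volterra}, with $\eps=\eps_j$. Then $g=\ell(-G_1e_j+G_2\hat u)$. We split $x(\tau+t)$ into the unforced solution of \eqref{modes} issuing from $(X(\tau),Y(\tau))$ and the response to the kick. By the last two estimates, the unforced part contributes
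\[
(e^{-\nu_jt},0)+O(\eps_j^2+e^{-bT}\eps_j)
\]
to $\dot\rho$. The response contributes to $\rho$ the convolution of $G_1$ with $K_{\nu_j}$ and that of $G_2$ with $\sum_i\ip{\hat u}{e_i}^2K_{\nu_i}$. By \eqref{kernel}, equation \eqref{volterra} thus holds with $r(0)=0$ and
\[
\|\dot r\|\le C(\nu_j+\eps_j^2+e^{-bT}\eps_j)\le C(j2^{-j}+\theta+e^{-bT})\eps_j\le\eta\eps_j,
\]
provided that $\theta\le\eta$ is small and $T,j_0$ are large. Lemma \ref{kick} proves the claim. It also gives
\begin{equation}\label{cross}
x_j(\tau+5)<x_j(\tau)-4\ell.
\end{equation}

If all possible kicks in $[t_k,t_{k+1}]$ were performed, they would raise $I$ to at least
\[
\sum_{j\in B_k}\frac{2^j}{4T}\,c\eps_j^2\ell_j\ge\frac{cR_k}{T\sqrt N}\sum_{j\in B_k}\eps_j^4\ge\frac{c\sqrt N}{T}R_k.
\]
For large $N$ this exceeds $I^*$, because $R_{k+1}\le2R_k$. Consequently
\begin{equation}\label{target}
1\le I(t_{k+1})/I^*\le1+C2^{-n_k},
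\end{equation}
and \eqref{pump} yields \eqref{ind} for $k+1$.

We record two consequences. By \eqref{tk}--\eqref{decay}, $|X_j(t)|\le Cd_je^{-\nu_jt/2}$ for all $t\ge0$ and $j\in J$. Since $d_j^2\le1/\nu_j$, this implies $\sum_j\nu_j^2X_j^2\le C\sum_j\nu_je^{-\nu_jt}\le C/t$. Moreover, $\|g(t)\|\le C(1+t)^{-1/2}$ by \eqref{gsize}. Hence
\begin{equation}\label{slow}
\|Y(t)\|+\|\dot x(t)\|\le Ct^{-1/2}\qquad(t\ge1).
\end{equation}
Next, for $j\in B_k$ we have $|g_j|\le C2^{-j_0}d_j$ at all times. In stage $j$ this follows from \eqref{gsize}. On $[t_{k-1},t_k]$ it follows from $|g_j|\le\|g\|d_j/R_k$ and $\|g\|\le C2^{-j_0}R_{k-1}$. At all other times $g_j=0$. Thus
\begin{equation}\label{close}
|x_j-X_j|+|z_j-X_j|\le C2^{-j_0}d_j\quad\text{on }[0,+\infty)\qquad(j\in J).
\end{equation}

\medskip
\emph{Step 4: the potential.} Fix a smooth function $\chi$ which equals $1$ on $(-\infty,1]$ and $0$ on $[4,+\infty)$. For a kick starting at $\tau$ in stage $j\in B_k$, put
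\[
\Psi_\tau(\xi):=\Theta_\tau(\xi)\,\chi\Big(j^8\sum_{i\in J,\,i<j}(\xi_i-x_i(\tau))^2\Big),\qquad\Psi:=\sum_\tau\Psi_\tau.
\]
By \eqref{slow}, $\Psi_\tau=\Theta_\tau$ near $x(t)$ and $z(t)$ for $t\in[\tau,\tau+5]$. We show that $x(t)$ and $z(t)$ avoid the support of $\Psi_\tau$ at all other times, and that the supports are pairwise disjoint.

Put $\beta_j:=X_j(\frac74 2^j)\ge cd_j$. By \eqref{decay} and \eqref{close},
\begin{equation}\label{levels}
x_j,z_j\ge\beta_j+cd_j\ \text{ on }[t_k,\tfrac32 2^j],\qquad x_j,z_j\le\beta_j-cd_j\ \text{ on }[2^{j+1},+\infty).
\end{equation}
For $i\in J$ with $i<j$, \eqref{sizes} gives $j^{-4}\le\sqrt{3N}\,d_i/j_0$. Hence, for large $j_0$, every $\xi$ in the support of $\Psi_\tau$ satisfies
\begin{equation}\label{supp}
2\ell\le x_j(\tau)-\xi_j\le4\ell,\qquad\xi_j>\beta_j,\qquad\xi_i<\beta_i\quad(i\in J,\ i<j).
\end{equation}
In particular, supports belonging to different stages are disjoint. For $t\notin[\tau,\tau+5]$, both $x(t)$ and $z(t)$ violate \eqref{supp}, as the following cases show (the first two occur only for $k\ge2$).
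\begin{itemize}
\item If $t\le t_{k-1}$, then $x_j=z_j=0$.
\item If $t_{k-1}\le t\le t_k$, then $x_i,z_i>\beta_i$ for $i=\max B_{k-1}$, by \eqref{levels}.
\item If $t_k\le t\le2^{j-1}$, then $x_j,z_j>x_j(\tau)$, by \eqref{decay} and \eqref{close}.
\item If $t\ge2^{j+1}$, then $x_j,z_j<\beta_j$, by \eqref{levels}.
\item Let $2^{j-1}\le t\le2^{j+1}$. By \eqref{tk}, $g_j$ vanishes on $(2^{j-2},2^j)$. Hence \eqref{modes}, \eqref{sizes} and \eqref{gsize} give $|Y_j|+|g_j|\le C\eps_j\ell_j$, so that
\[
\dot x_j=-\nu_jX_j+O(\theta\ell_j)<0,\qquad z_j=(1-\nu_j)X_j+O(\theta\ell_j).
\]
For $t>\tau+5$ we get $z_j<x_j<x_j(\tau)-4\ell$ from \eqref{cross}. For $t<\tau$ we get
\[
x_j>z_j\ge(1-\nu_j)X_j(\tau)-C\theta\ell_j>x_j(\tau)-2\ell.
\]
\end{itemize}
Since $x_j$ decreases during stage $j$, \eqref{cross} and \eqref{supp} show that supports belonging to the same stage are disjoint as well.

\medskip
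\emph{Step 5: regularity.} For large $j_0$ we have $4^{-j}\le\ell\le j^{-4}$. The derivative of order $n\le3$ of $\Psi_\tau$ is therefore bounded by $C\eps_j\ell^{2-n}$. Thus $\|\nabla^2\Psi_\tau\|\le C\theta L$, and for $s=\|\xi-\xi'\|>0$,
\[
\|\nabla^2\Psi_\tau(\xi)-\nabla^2\Psi_\tau(\xi')\|\le C\theta\omega(\ell)\min\{1,s/\ell\}\le C\theta\omega(s).
\]
The supports are disjoint and each stage has finitely many kicks, so the series for $\Psi$ and $\nabla\Psi$ converge uniformly. If $\omega(0+)=0$, the same holds for $\nabla^2\Psi$. Otherwise we are in case (a) and $\beta_j\to+\infty$, so the sum is locally finite by \eqref{supp}. In either case $\Psi\in C^2$.

Any two points meet at most two supports. For small $\theta$ it follows that $\|\nabla^2\Psi\|\le L/4$ and that the function $\Phi$ in \eqref{ansatz} satisfies \eqref{hess}. Each $\nabla\Psi_\tau$ depends continuously on finitely many coordinates, so $\nabla\Psi$ and $\nabla\Phi$ are weakly sequentially continuous. By Step 4, \eqref{force} holds, except possibly at the endpoints of the kicks. Hence $(x,y)$, with $y:=(w-ax)/b$, solves \eqref{dyn}.

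\medskip
\emph{Step 6: conclusion.} In case (a), take $\tau_k:=2^{n_k}$. By \eqref{levels}, $x_j(\tau_k),z_j(\tau_k)\ge cd_j$ for all $j\in B_k$. Since $d_{n_k}\ge R_k/\sqrt{3N}$, $\alpha_\nu\ge\nu$ and $\min F=0$, we obtain
\[
\|x(\tau_k)\|\ge c2^k,\qquad\tau_k\big(F(z(\tau_k))-\min F\big)\ge c4^k/N.
\]
On the other hand,
\[
\Omega(\tau_k)\le\Omega(4^{n_k})\le\frac{\ln4}{\theta^4}\sum_{0\le j<n_k}\eps_j^4\le\frac{\ln4}{\theta^4}\big(j_0+2+2k(N+1)\big).
\]
As $\theta$ and $N$ depend only on $a,b$, statement (a) follows after discarding finitely many $k$.

In case (b), $\sum_{j\in J}d_j^2=\sum_kR_k^2<+\infty$. Dominated convergence and \eqref{slow} give $x(t)-X_\infty(t)e_\infty\to0$. On $[t_k,t_{k+1}]$ we have
\[
X_\infty(t)=X_\infty(t_k)+\frac{\sigma_k}{k+1}\cdot\frac{I(t)}{I^*}.
\]
By \eqref{target} and the choice of the signs, the continuous function $X_\infty$ is bounded and has no limit. Since $\argmin F=\R e_\infty$, statement (b) follows.
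\end{proof}

The two theorems combine to give the announced criterion.

\begin{corollary}\label{criterion}
Let $\omega$ be a modulus. Consider all admissible pairs, on all Hilbert spaces, in which $\Phi$ admits $\omega$. The following statements are equivalent:
\begin{enumerate}
\item[(a)] $\int_0^1\omega(r)^4\,dr/r<+\infty$;
\item[(b)] every solution of \eqref{dyn} is bounded;
\item[(c)] every solution satisfies $F(x(t)+\dot x(t))-\min F=O(1/t)$;
\item[(d)] whenever $\nabla\Phi$ is weakly sequentially continuous, every bounded solution converges weakly;
\item[(e)] whenever $F$ has compact sublevel sets, every solution converges strongly.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{upper}, (a) implies the other statements. If (a) fails, Theorem \ref{lower} disproves (b), (c) and (d). To disprove (e), take the example of Theorem \ref{lower}(b) and add to $f$ the indicator function of the closed convex hull of the range of $z$. This set is compact. It contains all proximal points $z(t)$, so the trajectory does not change.
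\end{proof}

\subsection{Convergence rates in finite dimensions}

We return to the setting of \cite{BC}, where $\Hi=\R^n$ and $\nabla\Phi$ is only assumed to be Lipschitz continuous. The worst-case error at time $t$ is
\[
\mathcal W(t):=\sup\frac{F(x(t)+\dot x(t))-\min F}{(\|x_0-p\|+\|ax_0+by_0\|)^2}.
\]
The supremum is taken over all $n$, all admissible pairs on $\R^n$, all $p\in\argmin F$ and all initial points for which the denominator is positive.

\begin{corollary}\label{rates}
There are $c,C>0$, depending only on $a$ and $b$, such that for all $\gamma,L>0$ with $\gamma L\le1/2$
\[
-1+c(\gamma L)^4\le\limsup_{t\to+\infty}\frac{\ln\mathcal W(t)}{\ln t}\le-1+C(\gamma L)^4.
\]
\end{corollary}

\begin{proof}
Take $\omega\equiv L$, for which $\Omega(t)=(\gamma L)^4\ln t$. Replacing $f$ and $\Phi$ by $D^{-2}f(p+D\,\cdot)$ and $D^{-2}\Phi(p+D\,\cdot)$ preserves admissibility and the quotient above, and reduces the problem to $D=1$. The upper bound then follows from \eqref{main}.

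For the lower bound, take the example of Theorem \ref{lower}(a). Up to the time $\tau_k$, the curves $x,y,z$ remain in the span of finitely many basis vectors. The restrictions of $f$ and $\Phi$ to this subspace form an admissible pair with the same trajectory on $[0,\tau_k]$. The initial point and the minimizer $p=0$ do not depend on $k$. Hence $\mathcal W(\tau_k)\ge D^{-2}\tau_k^{-1+c(\gamma L)^4}$ with a fixed $D$.
\end{proof}

\begin{remark}
All results also hold for the proximal-gradient flow
\[
\dot x+x=\prox_{\gamma f}(x-\gamma\nabla\Phi(x)),
\]
with absolute constants $c,C$. Indeed, take $a=0$, $b=1$ and $y_0=0$. Then $w\equiv0$, and one omits all terms containing $w$ in Subsection \ref{s-up}. The construction of the examples is unchanged, with $Q_\nu=0$.
\end{remark}

\begin{remark}
The dimension of the examples in Corollary \ref{rates} grows with $t$. We make no claim of divergence in a fixed finite dimension, and we have not determined the best constants $c$ and $C$.
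\end{remark}

\begin{thebibliography}{99}

\bibitem{AA} B. Abbas, H. Attouch, {\it Dynamical systems and forward-backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator}, Optimization 64(10), 2223--2252, 2015

\bibitem{AABR} F. Alvarez, H. Attouch, J. Bolte, P. Redont, {\it A second-order gradient-like dissipative dynamical system with Hessian-driven damping. Application to optimization and mechanics}, Journal de Math\'ematiques Pures et Appliqu\'ees 81(8), 747--779, 2002

\bibitem{Ant} A.S. Antipin, {\it Minimization of convex functions on convex sets by means of differential equations}, Differential Equations 30(9), 1365--1375, 1994

\bibitem{Bai} J.-B. Baillon, {\it Un exemple concernant le comportement asymptotique de la solution du probl\`eme $du/dt+\partial\varphi(u)\ni0$}, Journal of Functional Analysis 28, 369--376, 1978

\bibitem{BaC} H.H. Bauschke, P.L. Combettes, {\it Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, New York, 2011

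\bibitem{Bol} J. Bolte, {\it Continuous gradient projection method in Hilbert spaces}, Journal of Optimization Theory and Applications 119(2), 235--259, 2003

\bibitem{BC} R.I. Bo\c t, E.R. Csetnek, {\it Approaching nonsmooth nonconvex optimization problems through first order dynamical systems with hidden acceleration and Hessian driven damping terms}, Set-Valued and Variational Analysis 26, 2018 (arXiv preprint, October 2016)

\bibitem{BC2} R.I. Bo\c t, E.R. Csetnek, {\it A forward-backward dynamical approach to the minimization of the sum of a nonsmooth convex with a smooth nonconvex function}, arXiv:1507.01416, 2015

\bibitem{Bre} H. Br\'ezis, {\it Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973

\bibitem{Bru} R.E. Bruck, {\it Asymptotic convergence of nonlinear contraction semigroups in Hilbert space}, Journal of Functional Analysis 18, 15--26, 1975

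\bibitem{CT} G. Chen, M. Teboulle, {\it Convergence analysis of a proximal-like minimization algorithm using Bregman functions}, SIAM Journal on Optimization 3(3), 538--543, 1993

\bibitem{GDB} A. Gokhale, A. Davydov, F. Bullo, {\it Proximal gradient dynamics: monotonicity, exponential convergence, and applications}, arXiv:2409.10664, 2024

\bibitem{GBR} C. Gupta, S. Balakrishnan, A. Ramdas, {\it Path length bounds for gradient descent and flow}, arXiv:1908.01089, 2019

\bibitem{Niu} Y.-S. Niu, {\it Continuous-time dynamics of the difference-of-convex algorithm}, arXiv:2604.06926, 2026

\bibitem{OLP} K. Oikonomidis, E. Laude, P. Patrinos, {\it Forward-backward splitting under the light of generalized convexity}, arXiv:2503.18098, 2025

\bibitem{PB} P. Patrinos, A. Bemporad, {\it Proximal Newton methods for convex composite optimization}, Proceedings of the 52nd IEEE Conference on Decision and Control, 2013

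\end{thebibliography}
\end{document}
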